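# Optimization Error Bounds for Regularized Learning without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized empirical risk minimization (R-ERM) is solved only approximately, and convergence analysis bounds the gap $\rho$ left in the training objective. What matters for learning is the optimization error: the amount by which the test risk of the approximate solution exceeds that of the exact one. Known bounds either multiply $\rho$ by the condition number $1/\lambda$, or contain an estimation error that does not vanish with $\rho$ and is of constant order at the common choice $\lambda\asymp1/n$. We show that neither cost is necessary. For the hinge, logistic, absolute, quantile and Huber losses with kernel regularization, and for every data distribution, all $\rho$-approximate minimizers have optimization error $\tilde O(\sqrt\rho+\sqrt{\rho/(\lambda n)})$, even when the exact solution overfits. We give a matching lower bound for the hinge and logistic losses. The main step does not use stability and holds for every convex regularizer, including $L_1$. Our theorems imply that 1) at $\lambda\asymp1/n$, a constant number of passes of SGD reaches the test risk of the exact SVM to any fixed tolerance, where earlier bounds required order $n$ passes; 2) among convex Lipschitz losses that attain their minimum, a small objective gap guarantees a small optimization error exactly for those with no affine piece of intermediate slope.

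## 1 Introduction

Support vector machines, logistic regression and quantile regression all minimize an average loss over $n$ training instances plus a regularizer of strength $\lambda$. In practice an iterative algorithm, such as stochastic gradient descent (SGD) or SVRG (Johnson and Zhang 2013), is stopped once the objective is within some $\rho$ of its minimum.

Bottou and Bousquet (2008) split the generalization error of the resulting model into approximation, estimation and optimization errors. Only the last depends on the algorithm. It is a difference of *test* risks, whereas convergence analysis concerns the *training* objective. Meng et al. (2017) set out to bound the first by the second, in order to decide how long each algorithm must be trained. They used the stability of the exact minimizer (Bousquet and Elisseeff 2002), assumed a smooth loss, and left other regularizers and nonsmooth problems for future work.

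Two kinds of distribution-free bounds are known.

- **Bounds through the distance to the exact solution.** For a Lipschitz loss the optimization error is at most $\sqrt{\rho/\lambda}$. The refinement of Meng et al. for smooth losses contains the term $\rho/\lambda$. Both need $\rho\ll\lambda$.
- **Bounds through the population optimum** (Bottou and Bousquet 2008; Shalev-Shwartz and Srebro 2008). The oracle inequality of Sridharan, Shalev-Shwartz and Srebro (2008) gives $O(\sqrt{\rho+1/(\lambda n)})$ for $\lambda n\ge1$. This does not vanish with $\rho$.

Stability analyses of particular algorithms (Hardt, Recht and Singer 2016; Lei, Wang and Yuan 2026) also carry an estimation term.

The gap matters most at $\lambda\asymp1/n$. This is the default in common solvers, where $C=1$ means $\lambda=1/(2n)$, and here training and test risks can differ by a constant. The second kind of bound then says nothing, and the first asks for $\rho\ll1/n$. The problem is easy if the feature covariance has operator norm $O(1/n)$, as is often assumed in high-dimensional statistics (e.g., Rahnama Rad, Zhou and Maleki 2020). A single constant feature violates that assumption.

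We obtain the following results for arbitrary distributions.

(1) For every convex Lipschitz loss and every convex regularizer, we bound the optimization error by training quantities and the complexity of the *difference* between the approximate and exact solutions. Neither the complexity nor the stability of the exact solution appears.

(2) For kernel regularization and the standard Lipschitz losses, the optimization error is $\tilde O(\sqrt\rho+\sqrt{\rho/(\lambda n)})$. For the hinge and logistic losses this is optimal in $\rho$, $\lambda$ and $n$ up to logarithms. For $\lambda\ge1/n$ the condition number disappears.

(3) Among convex Lipschitz losses that attain their minimum, we characterize those whose optimization error at $\lambda\asymp1/n$ vanishes with $\rho$, uniformly over distributions and large $n$. The hinge loss has this property, while an average of two shifted hinge losses does not.

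(4) At $\lambda\asymp1/n$ and fixed tolerance, the sufficient training time of the SVM is $\Theta(n)$ stochastic gradient steps. Earlier bounds gave $O(n^2)$ for SGD and $\tilde O(n^{3/2})$ for accelerated methods.

Our main tool is an exponential inequality proved from the uniqueness of a fixed point. This type of uniqueness underlies unique sink orientations of convex programs (Stickney and Watson 1978; Szabó and Welzl 2001; Gärtner and Schurr 2006). Deriving Chernoff bounds from the probabilities of prescribed patterns goes back to Panconesi and Srinivasan (1997). The closest statistical results we know are the bounds of Campi and Garatti (2023) in terms of the number of support points, and the link between dual signs and leave-one-out residuals of Gibbs, Cherian and Candès (2025). Neither concerns approximate minimizers.

## 2 Preliminaries

Throughout, $n\ge2$, the letter $C$ denotes universal constants, and the usual measurability conditions are assumed.

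### 2.1 R-ERM and its Stability

Let $S=(z_1,\dots,z_n)$, with $z_j=(x_j,y_j)$, be drawn i.i.d. from a distribution $\mathcal P$. The loss of a model $f$ is $\psi(f(x)-y)$, where $\psi:\mathbb R\to[0,\infty)$ is convex and 1-Lipschitz. This includes margin losses: for a class label $b=\pm1$, take $(x,b)$ as the input, $bf(x)$ as the prediction, and $y=0$. Our examples are:

- *hinge-type losses* $\psi(m)=c_1(\mu_1-m)_++c_2(m-\mu_2)_+$ with $\mu_1\le\mu_2$ and $c_1,c_2\in[0,1]$, which include the hinge, absolute, quantile and $\epsilon$-insensitive losses;
- the *Huber loss*, equal to $m^2/2$ for $|m|\le1$ and to $|m|-1/2$ otherwise;
- the *logistic loss* $\ln(1+e^{-m})$.

Write $R(f)$ for the expected loss and $R_S(f)$ for the average loss on $S$. R-ERM returns
$$f_S=\operatorname*{argmin}_{f\in\mathcal F}R_S^r(f),\qquad R_S^r(f)=R_S(f)+\lambda N(f),$$
where $\mathcal F$ is a vector space of functions and $N:\mathcal F\to[0,\infty]$ is convex. We assume that, for every finite set of instances, the sum of their losses plus $n\lambda N$ has a minimizer. We also assume that it is unique, or that ties are broken by minimizing a fixed strictly convex function.

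*Kernel regularization* means that $N(f)=\|f\|_k^2$ for a kernel with $k(x,x)\le1$. In that case we assume $\psi(-y)\le M$ for all labels, so that $R_S(f_S)+\lambda\|f_S\|_k^2\le M$. R-ERM then has uniform stability $1/(2\lambda n)$ (Bousquet and Elisseeff 2002), which gives
$$\mathbb E R(f_S)\le M+1/(\lambda n).\tag{1}$$

We measure the distance between models in a norm that need not be related to $N$.

**Definition 2.1 (Entropy Constant).** A norm has entropy constant $V\ge1$ if $\sup_x|h(x)|\le\|h\|$ and the following holds. For any $2n$ inputs and any $s>0$, the unit ball has an $s$-net in the maximum norm on these inputs with at most $\binom{4n+T}{T}$ elements, where $T=\lfloor V/s^2\rfloor$.

This count is at most $(4n+1)^T$. Bounds of the following kind are due to Zhang (2002).

**Lemma 2.2.** *The norm $\|\cdot\|_k$ has entropy constant $1$. The $L_1$ norm of linear models on $[-1,1]^d$ has entropy constant $2\ln(2d)$.*

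### 2.2 Optimization Algorithms

The *convergence error* of a model $f$ is $\rho(f)=R_S^r(f)-R_S^r(f_S)$. Our bounds hold simultaneously for all models with a given convergence error, so they apply to any algorithm.

For kernel regularization we use one convergence result (Lacoste-Julien, Schmidt and Bach 2012). Run SGD on instances resampled from $S$, with step sizes $1/(\lambda(t+1))$ and projection on the ball of radius $1/(2\lambda)$. The average $f_T$ of the first $T$ iterates, with weights proportional to $t$, satisfies
$$\mathbb E\rho(f_T)\le4/(\lambda T).\tag{2}$$

## 3 Generalization Analysis

We first isolate the optimization error and bound it for general convex regularizers. We then derive the optimal rate for kernel regularization and determine which losses allow such a result. Full proofs are in the appendices.

### 3.1 Generalization Error and its Decomposition

If $f^*$ minimizes the expected risk, then
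$$R(f)-R(f^*)=\underbrace{R(f)-R(f_S)}_{\mathcal E_{opt}(f)}+\big(R(f_S)-R(f^*)\big).$$
The second term is the sum of the approximation and estimation errors. Any bound on it, including a distribution-specific one, carries over to $f$ once $\mathcal E_{opt}(f)$ is controlled.

Put $\rho_0=R_S(f)-R_S(f_S)$ and $\rho_1=\|f-f_S\|^2$. For a $\gamma$-smooth loss and an R-ERM with output stability $\beta_1$, the bound of Meng et al. (2017) is
$$\mathbb E\mathcal E_{opt}\le\mathbb E\rho_0+\frac\gamma2\mathbb E\rho_1+\sqrt{\mathbb E\rho_1\Big(\frac1{2n}+6\gamma\beta_1\Big)}.\tag{3}$$

### 3.2 High-Probability Bounds for General Convex Regularizers

Let $L_+=\psi'(+\infty)$ and $L_-=-\psi'(-\infty)$. Both lie in $[0,1]$.

**Definition 3.1.** A direction $d\in\{+1,-1\}$ is *uphill at $m$* if $\psi(m+dt)>\psi(m)$ for all $t>0$. For a shift $a$ with sign $d$, let
$$\Delta(m,a)=\psi(m+a)-\psi(m),\qquad \bar\Delta(m,a)=\begin{cases}L_d|a|&\text{if $d$ is uphill at $m$,}\\ \Delta(m,a)&\text{otherwise,}\end{cases}$$
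and let $U(m,a)=\bar\Delta(m,a)-\Delta(m,a)\ge0$. All three vanish at $a=0$.

Thus $\bar\Delta$ charges an uphill move at the steepest slope of the loss.

**Theorem 3.2.** *Consider any R-ERM problem as in Section 2.1 and any norm with entropy constant $V$. Let $r>0$, $\delta\in(0,1)$ and $m_j=f_S(x_j)-y_j$. With probability at least $1-\delta$, every $f=f_S+h$ with $\|h\|\le r$ satisfies*
$$\mathcal E_{opt}(f)\le R_S(f)-R_S(f_S)+\frac1n\sum_{j=1}^nU\big(m_j,h(x_j)\big)+Cr\,\frac{\sqrt V\ln^{3/2}n+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$

The bound does not involve $\lambda$, $N$ or the size of $f_S$.

The proof uses two lemmas about a *random split*. Fix instances $z_1,\dots,z_{2n}$ and let $I$ be uniformly distributed over all subsets of $\{1,\dots,2n\}$. Let $f_I$ be the minimizer of
$$J_I(f)=\sum_{j\in I}\psi(f(x_j)-y_j)+n\lambda N(f).$$
Put $m_j(I)=f_I(x_j)-y_j$. Set $\varepsilon_j=-1$ for $j\in I$ and $\varepsilon_j=+1$ otherwise.

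Call $v:\mathbb R\to\mathbb R$ *admissible* if, whenever $v(m)<v(m')$, the direction from $m$ to $m'$ is not uphill at $m$.

**Lemma 3.3.** *If $v_1,\dots,v_{2n}$ are admissible, then*
$$\mathbb E_I\exp\Big(\sum_j\varepsilon_jv_j(m_j(I))-\frac12\sum_jv_j(m_j(I))^2\Big)\le1.$$

This is the inequality one would have if $f_I$ were independent of $I$.

**Lemma 3.4.** *Let $|\xi(f_S,h,z)|\le B$ for all $S$, $z$ and $\|h\|\le r$, and let $\Gamma_S(h)$ be a function of $S$ and $h$. Suppose that, for any fixed $2n$ instances, the event*
$$|I|=n\quad\text{and}\quad\frac1n\sum_{j\notin I}\xi(f_I,h,z_j)>\Gamma_{(z_j)_{j\in I}}(h)\ \text{ for some }\|h\|\le r$$
*has probability at most $\delta'$. Then, with probability at least $1-4\sqrt n\,\delta'$, all $\|h\|\le r$ satisfy $\mathbb E_z\xi(f_S,h,z)\le\Gamma_S(h)+B/\sqrt n$.*

*Proof Sketch of Theorem 3.2.*

*Step 1.* We approximate $h$ by a chain of vectors that move monotonically away from zero in every coordinate, as in chaining with brackets (Ossiander 1987). By convexity, each increment of $\bar\Delta$ along the chain is an admissible function of the residual.

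*Step 2.* We apply Lemma 3.3 to each increment, take a union bound, and pass to the expected risk with Lemma 3.4.

A hinge-type loss has its steepest slope on every uphill move, so $U=0$. This gives the following corollary.

**Corollary 3.5.** *For a hinge-type loss and any convex regularizer, with probability at least $1-\delta$, all $f$ with $\|f-f_S\|\le r$ satisfy*
$$R(f)-R(f_S)\le R_S(f)-R_S(f_S)+Cr\,\frac{\sqrt V\ln^{3/2}n+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$

Up to logarithms, this is (3) with the smoothness and stability terms deleted, although the loss is not smooth and the R-ERM need not be stable. For $L_1$ regularization, the price beyond $\rho_0$ is $\tilde O(r\sqrt{\ln(2d)/n})$, where $r$ bounds $\|f-f_S\|_1$, however large $\|f_S\|_1$ is.

### 3.3 High-Probability Bounds for Kernel Regularization

With kernel regularization the bound can be expressed through the convergence error alone.

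**Theorem 3.6.** *Consider kernel regularization with a hinge-type, Huber or logistic loss. For any distribution and any $\lambda,\rho>0$, with probability at least $1-\delta$, every $f$ with $\rho(f)\le\rho$ satisfies*
$$\mathcal E_{opt}(f)\le\rho+2(1+\sqrt M)\sqrt\rho+C\Big(\ln^{3/2}n+\sqrt{\ln(1/\delta)}\Big)\sqrt{\frac\rho{\lambda n}}.$$

The improvement is not confined to the overfitting regime. For the SVM with $\lambda=n^{-1/2}$ and $\rho=1/n$, the earlier bounds give $n^{-1/4}$, and Theorem 3.6 gives $\tilde O(n^{-1/2})$.

The logistic loss needs one more idea, because $U$ is large on well-classified instances. Such instances have small dual weights $\alpha(m)=-\psi'(m)=1/(1+e^m)$. The next lemma shows that instances with small weights behave almost like test instances.

**Lemma 3.7.** *Consider a random split with the logistic loss and kernel regularization. Let $\kappa=3\ln(4n+1)/(\lambda n)$ and $m_j=m_j(I)$. For any nondecreasing functions $u_j:\mathbb R\to[0,1]$,*
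$$\mathbb E_I\prod_{j\in I}\Big(1+u_j(m_j-1)e^{-\kappa\alpha(m_j)}\Big)\prod_{j\notin I}\big(1-u_j(m_j)\big)\le(4n+1)^6.$$

The next theorem shows that Theorem 3.6 is optimal up to the logarithmic factor when $\rho\le1$.

**Theorem 3.8.** *Let the loss be hinge or logistic, and let $0<\lambda\le1$ and $\rho>0$. There are a kernel and a distribution such that, for every sample, some $f$ with $\rho(f)\le\rho$ has*
$$\mathcal E_{opt}(f)\ge\frac14\max\Big\{\sqrt\rho,\ \sqrt{\frac\rho{\lambda n}}\Big\}.$$

### 3.4 Expected Bounds and the Role of the Loss

We now fix $\lambda=c/n$ and ask for which losses a small convergence error suffices. Let
$$W_n(\rho)=\sup_{k,\mathcal P}\ \mathbb E\sup_{f:\,\rho(f)\le\rho}\mathcal E_{opt}(f),$$
where the outer supremum is over kernels with $k(x,x)\le1$ and distributions with $\psi(-y)\le M$.

**Definition 3.9.** An *intermediate piece* of $\psi$ is an interval of positive length on which $\psi$ is affine with a slope other than $-L_-$, $0$ and $L_+$.

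**Theorem 3.10.** *Suppose that $\psi$ attains its minimum.*

*(i) If $\psi$ has no intermediate piece, then for all $c,M>0$,*
$$\lim_{\rho\to0}\ \limsup_{n\to\infty}W_n(\rho)=0.$$

*(ii) If $\psi$ has an intermediate piece, there are $c,M,c'>0$ such that $W_n\big(1/(c'\sqrt n)\big)\ge c'$ for all large $n$.*

Part (i) loses no factor of $\ln n$. Part (ii) shows that Theorem 3.6 does not follow from convexity and the Lipschitz property, even with smoothness added. For example, it fails for $\frac12(1-m)_++\frac12(2-m)_+$ and for its local smoothings. The reason is that overfitting can place the training residuals on the intermediate piece while the test residuals lie on a steeper one. A direction can then be flat for the objective and steep for the test risk.

## 4 Sufficient Training and Optimal Generalization Error

Adapting the terminology of Meng et al., we call the number of single-instance gradient evaluations needed to reach $\mathcal E_{opt}\le\epsilon$ the *sufficient training time*.

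**Corollary 4.1.** *Consider kernel regularization, and let $0<\epsilon\le1$.*

*(i) For the losses of Theorem 3.6, SGD reaches $\mathcal E_{opt}\le\epsilon$ with probability at least $0.9$ after*
$$T=O\Big(\frac1{\lambda\epsilon^2}\Big(1+M+\frac{\ln^3n}{\lambda n}\Big)\Big)\ \text{ steps.}$$

*(ii) For $\lambda=c/n$ and the losses of Theorem 3.10(i), $T=pn$ steps suffice for all large $n$. The number of passes $p$ depends only on $\psi,c,M$ and $\epsilon$.*

*(iii) For the hinge loss and $\lambda=1/(2n)$, any algorithm that inspects at most $T$ training instances has $\mathbb E\mathcal E_{opt}\ge1-1/e-T/n$ on some distribution.*

Table 1 compares these results with earlier bounds, which at $\lambda\asymp1/n$ require $\rho\lesssim\lambda\epsilon^2$. It uses the rate $\tilde O(n+\sqrt{n/(\lambda\rho)})$ of accelerated SDCA for the hinge loss (Shalev-Shwartz and Zhang 2016), and the rate $\tilde O(n+1/\lambda)$ of SVRG for smooth losses.

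| Algorithm | Loss | Earlier bounds | This paper |
|---|---|---|---|
| SGD | hinge-type, Huber, logistic | $O(n^2/\epsilon^2)$ | $\tilde O(n/\epsilon^2)$ |
| Accelerated SDCA | hinge | $\tilde O(n^{3/2}/\epsilon)$ | $\tilde O(n/\epsilon)$ |
| SVRG | logistic | $\tilde O(n)$ | $\tilde O(n)$ |

*Table 1: Sufficient training time at $\lambda\asymp1/n$.*

Earlier bounds favor SVRG over SGD by a factor that grows polynomially with the condition number. At any fixed tolerance and $\lambda\gtrsim1/n$, the advantage is in fact at most polylogarithmic. SVRG keeps its better dependence on $\epsilon$.

## 5 Conclusion

We have determined, up to logarithms, how accurately the SVM and logistic regression objectives must be minimized to reach the test risk of the exact solution. The answer holds for every distribution and does not require the exact solution to generalize. We have also characterized the Lipschitz losses with a minimizer for which a small objective gap suffices.

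Three questions remain open. We do not know whether the logarithm in Theorem 3.6 can be removed. Theorem 3.10 does not cover losses whose infimum is not attained, so for the logistic loss we obtain polylogarithmically many passes rather than a constant number. Finally, our argument is limited to scalar predictions.

## Appendices

Throughout, $Q=4n+1$.

### A.1 Proof of Lemma 2.2

Given $h$ in the unit ball, start from $g=0$. While some input has $|h(x_j)-g(x_j)|>s$, let $\sigma$ be the sign of $h(x_j)-g(x_j)$ and update $g$ as follows.

*Kernel norm.* Add $s\sigma k(x_j,\cdot)$ to $g$. This decreases $\|h-g\|_k^2$ by more than $s^2$, so there are at most $1/s^2$ updates.

*$L_1$ norm.* Write $h$ as the mean, under a distribution $p$, of the $2d$ signed coordinate functions $\phi$. Maintain $g$ as their mean under a distribution $q$ that is initially uniform. Update $q(\phi)\propto q(\phi)e^{s\sigma\phi(x_j)}$. By Hoeffding's lemma, $\mathrm{KL}(p\|q)$ decreases by at least $s|h(x_j)-g(x_j)|-s^2/2>s^2/2$. So there are at most $2\ln(2d)/s^2$ updates.

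In both cases the final $g$ depends only on the multiset of pairs $(j,\sigma)$. There are $\binom{4n+T}{T}$ such multisets of size at most $T$. $\square$

### A.2 Proofs of Lemma 3.3, Lemma 3.4 and Theorem 3.2

**Proof of Lemma 3.3.** Draw independent thresholds $\zeta_j$ with $\Pr(\zeta_j<t)=e^t/(2\cosh t)$. Call a set $I$ *consistent* if
$$I=\{j:\ v_j(m_j(I))\le\zeta_j\}.$$
We claim that at most one set is consistent.

Suppose that $I$ and $I'$ both are. Write $f=f_I$ and $f'=f_{I'}$, and put $f_t=f+t(f'-f)$ and $f'_t=f'+t(f-f')$.

For $j\in I\setminus I'$ we have $v_j(m_j(I))\le\zeta_j<v_j(m_j(I'))$. By admissibility, the direction from $m_j(I)$ to $m_j(I')$ is not uphill. By convexity of $\psi$, the loss of $f_t$ on $z_j$ is then at most that of $f$ for all small $t>0$. In the same way, for $j\in I'\setminus I$, the loss of $f'_t$ on $z_j$ is at most that of $f'$.

The common part $J_{I\cap I'}$ is convex, so
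$$J_{I\cap I'}(f_t)+J_{I\cap I'}(f'_t)\le J_{I\cap I'}(f)+J_{I\cap I'}(f').$$
Adding these inequalities gives $J_I(f_t)+J_{I'}(f'_t)\le J_I(f)+J_{I'}(f')$ for small $t$. Hence $f_t$ minimizes $J_I$ and $f'_t$ minimizes $J_{I'}$.

If minimizers are unique, it follows that $f=f'$. If ties are broken by a strictly convex $N'$, then $f\ne f'$ would give $N'(f_t)+N'(f'_t)<N'(f)+N'(f')$, contrary to the choice of $f$ and $f'$. So $f=f'$ in both cases, and consistency gives $I=I'$.

The events "$I$ is consistent" are therefore disjoint, and their probabilities sum to at most one:
$$\sum_I\prod_{j=1}^{2n}\frac{e^{\varepsilon_jv_j(m_j(I))}}{2\cosh v_j(m_j(I))}\le1.$$
The lemma follows from $\cosh t\le e^{t^2/2}$. $\square$

**Proof of Lemma 3.4.** If the conclusion fails for $S$, choose a violating $h$ and draw $n$ fresh instances. By Cantelli's inequality, their average of $\xi$ is at least $\mathbb E_z\xi-B/\sqrt n$ with probability at least $1/2$. It then exceeds $\Gamma_S(h)$.

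By exchangeability, $S$ can be viewed as a uniformly random half of $2n$ i.i.d. instances. This is the law of $I$ given $|I|=n$, and $\Pr(|I|=n)\ge1/(2\sqrt n)$. The failure probability is therefore at most $2\cdot2\sqrt n\,\delta'$. $\square$

**Proof of Theorem 3.2.** Fix $2n$ instances, and write $h_j=h(x_j)$ and $m_j=m_j(I)$.

*Step 1: a monotone chain.* Let $K\ge1$, and for $1\le i\le K$ let $s_i=r2^{-i}$. Take an $s_i$-net of the ball of radius $r$ with at most
$$N_i=\binom{4n+T_i}{T_i},\qquad T_i=\lfloor V4^i\rfloor,$$
elements. These nets do not depend on $I$. For each $h$, let $\pi^i$ be a net point within $s_i$ of $(h_j)_j$, and put
$$a^0=0,\qquad a^i_j=\operatorname{sign}(\pi^i_j)\,(|\pi^i_j|-3s_i)_+.$$
Then $a^i_j$ is zero or has the sign of $h_j$, and
$$(|h_j|-4s_i)_+\le|a^i_j|\le(|h_j|-2s_i)_+.$$
These inequalities also hold for $i=0$ with $s_0=r$. Since $s_{i-1}=2s_i$, they give
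$$|a_j^{i-1}|\le|a^i_j|\le|h_j|,\qquad|a^i_j-a_j^{i-1}|\le6s_i,\qquad|h_j-a^K_j|\le4s_K.\tag{4}$$
At most $N_i^2$ pairs $(a^{i-1},a^i)$ occur as $h$ varies.

*Step 2: the increments are admissible.* Let $0\le a\le a'$ and $v(m)=\bar\Delta(m,a')-\bar\Delta(m,a)$. By convexity, if $+1$ is uphill at some point, it is uphill at every larger point. At such points $v=L_+(a'-a)$. At all other points $v(m)=\psi(m+a')-\psi(m+a)$, which is nondecreasing in $m$ and at most $L_+(a'-a)$.

So $v(m)<v(m')$ implies that $m<m'$ and that $+1$ is not uphill at $m$. Hence $v$ is admissible, as are its positive multiples. The case $a'\le a\le0$ is symmetric.

*Step 3: chaining.* Let $v_{ij}=\bar\Delta(m_j,a^i_j)-\bar\Delta(m_j,a^{i-1}_j)$. The function $\bar\Delta$ is 1-Lipschitz in its second argument, so $|v_{ij}|\le6s_i$.

Fix any $\theta_1,\dots,\theta_K>0$, and set $X_i=2\ln N_i+\ln(K/\delta')$. Apply Lemma 3.3 to $\theta_i$ times the increments of each pair, followed by Markov's inequality and a union bound. With probability at least $1-\delta'$, for all $\|h\|\le r$,
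$$\sum_j\varepsilon_j\bar\Delta(m_j,h_j)\le8ns_K+\sum_{i=1}^K\Big(\frac{X_i}{\theta_i}+\frac{\theta_i}2\sum_jv_{ij}^2\Big).\tag{5}$$

*Step 4: choice of parameters.* Take $K=\lceil\log_2\sqrt n\rceil$ and $\theta_i=\sqrt{X_i/n}/(6s_i)$. The $i$-th term of (5) is then at most $12s_i\sqrt{nX_i}$. Since $\ln N_i\le V4^i\ln Q$,
$$\sum_j\varepsilon_j\bar\Delta(m_j,h_j)\le r\sqrt n\Big(8+12K\sqrt{2V\ln Q}+12\sqrt{\ln(K/\delta')}\Big).\tag{6}$$
Apply Lemma 3.4 with $\xi=\bar\Delta(f_S(x)-y,h(x))$, $B=r$ and $\delta'=\delta/(4\sqrt n)$. The theorem follows, because $\mathcal E_{opt}(f)=\mathbb E_z\Delta\le\mathbb E_z\bar\Delta$, and the training average of $\bar\Delta$ equals $R_S(f)-R_S(f_S)$ plus the training average of $U$. $\square$

### A.3 Proofs of Lemma 3.7 and Theorem 3.6

**Proof of Lemma 3.7.** Let $\tau=2\lambda n$ and $\Phi_j=k(x_j,\cdot)$. For sets $I\supseteq I_0$, let
$$A(I)=\sum_{j\in I\setminus I_0}\alpha(m_j(I)).$$

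*Step 1: a covering bound.* Fix $I_0$ and an integer $q\ge1$. We show that the residual vectors of the sets $I\supseteq I_0$ with $A(I)\le q\tau$ have a $\frac12$-net in the maximum norm of size at most $Q^{5q}$.

Let $G(g)$ minimize $J_{I_0}(f)-\langle g,f\rangle$. The map $G$ is $(1/\tau)$-Lipschitz, because $J_{I_0}$ is $\tau$-strongly convex. By stationarity, $f_I=G(g)$ for
$$g=\sum_{j\in I\setminus I_0}\alpha(m_j(I))\Phi_j.$$

The point $g/(q\tau)$ lies in the convex hull of $0,\Phi_1,\dots,\Phi_{2n}$. An average of $q$ independent random draws from these points, each with mean $g/(q\tau)$, has mean squared error at most $1/q$. This is Maurey's argument (Pisier 1981). So one of at most $(2n+1)^q$ vectors $g'$ satisfies $\|g-g'\|_k\le\tau\sqrt q$, and hence $\|f_I-G(g')\|_k\le\sqrt q$.

By Lemma 2.2, each ball of radius $\sqrt q$ has a $\frac12$-net of size at most $Q^{4q}$. This proves the claim.

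*Step 2: counting fixed points.* Let $I_0$ be a uniformly random subset, and let the $\zeta_j$ be independent and uniform on $[0,1]$. Now call $I$ *consistent* if $I\supseteq I_0$ and
$$\zeta_j<u_j(m_j(I)-1)\ \text{ for }j\in I\setminus I_0,\qquad\zeta_j\ge u_j(m_j(I))\ \text{ for }j\notin I.$$
If $I$ and $I'$ are consistent and $j\in I\setminus I'$, then $j\notin I_0$. Monotonicity of $u_j$ gives $m_j(I)-m_j(I')>1$. Distinct consistent sets therefore cannot share a net point, and at most $Q^{5q}$ of them have $A(I)\le q\tau$. Since $\kappa\tau=6\ln Q$,
$$\sum_{I\text{ consistent}}e^{-\kappa A(I)}\le\sum_{q\ge1}Q^{5q}Q^{-6(q-1)}\le Q^6.$$
Take the expectation over $I_0$ and $\zeta$. The term of each $I$ factorizes. An index $j\in I$ contributes $\frac12\big(1+u_j(m_j-1)e^{-\kappa\alpha(m_j)}\big)$, and an index $j\notin I$ contributes $\frac12(1-u_j(m_j))$. This is the stated inequality. $\square$

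**Proof of Theorem 3.6.** Let $\psi'(m;a)$ denote the directional derivative, and put $D(m,a)=\Delta(m,a)-\psi'(m;a)\ge0$.

Let $f=f_S+h$ with $\rho(f)\le\rho$. The directional derivative of $R_S^r$ at $f_S$ along $h$ is nonnegative, so
$$\frac1n\sum_{j=1}^nD(m_j,h(x_j))+\lambda\|h\|_k^2\le\rho.\tag{7}$$
In particular $\|h\|_k\le r:=\sqrt{\rho/\lambda}$. Also,
$$R_S(f)-R_S(f_S)\le\rho+2\lambda\|f_S\|_k\|h\|_k\le\rho+2\sqrt{M\rho}.\tag{8}$$

*Hinge-type losses.* Here $U=0$, so Theorem 3.2 and (8) give the result.

*Huber loss.* For an uphill shift $a$ at $m$, let $t=\min\{|a|,(1-|m|)_+\}$. Then $U\le t$ and $D\ge t^2/2$, so $U\le\sqrt{2D}$. By (7) and Jensen's inequality, the training average of $U$ is at most $\sqrt{2\rho}$. Theorem 3.2 and (8) again give the result.

*Logistic loss.* Here $U(m,a)=0$ for $a\ge0$, and for $w>0$,
$$U(m,-w)=\int_0^w\big(1-\alpha(m-t)\big)\,dt.$$
Use the chain (4) with $K=\lceil\log_2\sqrt n\rceil$. The increments $u_j(m)=U(m,a^i_j)-U(m,a_j^{i-1})$ are nondecreasing in $m$ and lie in $[0,b]$, where $b=6s_i$. Let
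$$Z=\sum_{j\in I}u_j(m_j-1)e^{-\kappa\alpha(m_j)}-\sum_{j\notin I}u_j(m_j).$$
For $0<\theta\le1/(2b)$, apply Lemma 3.7 to the functions $\theta u_j$. Since $1+t\ge e^{t-t^2}$ for $|t|\le1/2$, we get $\mathbb Ee^{\theta Z}\le Q^6e^{2n\theta^2b^2}$.

For $0<t\le2nb$, the choice $\theta=t/(4nb^2)$ gives $\Pr(Z>t)\le Q^6e^{-t^2/(8nb^2)}$. For larger $t$ this probability is zero. Now take a union bound over pairs and levels and sum along the chain, as for (6). With probability at least $1-\delta'$, for all $\|h\|_k\le r$,
$$\sum_{j\in I}U(m_j-1,h_j)e^{-\kappa\alpha(m_j)}-\sum_{j\notin I}U(m_j,h_j)\le Cr\sqrt n\Big(\ln^{3/2}n+\sqrt{\ln(1/\delta')}\Big).\tag{9}$$
Add (6) and (9), and use $\Delta=\bar\Delta-U$. With probability at least $1-2\delta'$,
$$\sum_{j\notin I}\Delta(m_j,h_j)\le\sum_{j\in I}\big[\Delta(m_j,h_j)+E(m_j,h_j)\big]+Cr\sqrt n\Big(\ln^{3/2}n+\sqrt{\ln(1/\delta')}\Big),\tag{10}$$
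where $E(m,a)=U(m,a)-U(m-1,a)e^{-\kappa\alpha(m)}$.

It remains to bound $E$, which vanishes for $a\ge0$. Let $a=-w<0$ and $\beta(t)=\alpha(m-t)-\alpha(m)$, so that $D=\int_0^w\beta(t)\,dt$. We use $\psi''=\alpha(1-\alpha)\le\frac14$ and $|\psi'''|\le\psi''$.

First, $D\ge4\int_0^w\beta\beta'=2\beta(w)^2$. Therefore
$$U(m,a)-U(m-1,a)=\int_0^w\!\!\int_0^1\psi''(m-t-s)\,ds\,dt\le e\,\beta(w)\le2\sqrt D.$$

Second, $\beta(t)=\int_0^t\psi''(m-s)\,ds\ge\alpha(m)U(m,-t)$. The derivative of $U(m,-t)$ in $t$ lies in $[0,1]$, so integrating gives $D\ge\alpha(m)U(m,a)^2/2$. Therefore
$$U(m,a)\big(1-e^{-\kappa\alpha(m)}\big)\le U(m,a)\sqrt{\kappa\alpha(m)}\le\sqrt{2\kappa D}.$$

Together these give $E\le(2+\sqrt{2\kappa})\sqrt D$. Apply Lemma 3.4 to (10) with $\xi=\Delta$, $B=r$ and $\delta'=\delta/(8\sqrt n)$. By (7) and Jensen's inequality, the training average of $E$ is at most $2\sqrt\rho+\sqrt{6\ln Q\cdot\rho/(\lambda n)}$. With (8), this completes the proof. $\square$

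### A.4 Proof of Theorem 3.8

We give one example for each term, with $y=0$ in both.

Let the input be uniform on $2n$ points with orthonormal features. At least $n$ points are absent from the sample, and $f_S$ vanishes on them. Change its value to $-t$ on $n$ of these points, where $t=\sqrt{\rho/(\lambda n)}$. The objective increases by $\lambda nt^2=\rho$. The test risk increases by $\frac12(\psi(-t)-\psi(0))\ge t/4$.

Next let there be a single input, with $k(x,x)=\lambda$. In terms of $m=f(x)$, the objective is $\psi(m)+m^2$. Its minimizer is $1/2$ for the hinge loss and at most $1/4$ for the logistic loss. Lower $m$ from the minimizer by $t=\sqrt{8\rho/9}$. The objective increases by at most $9t^2/8=\rho$. The test risk increases by at least $\alpha(1/4)\,t\ge\sqrt\rho/4$. $\square$

### A.5 Proof of Theorem 3.10

**Part (i).**

*Step 1: the training terms.* We claim that for each $\nu\in(0,1)$ there is $C_\nu$ such that, for all $m$ and $a$,
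$$U(m,a)\le\nu\big(1+\psi(m+a)\big)+C_\nu D(m,a).\tag{11}$$
By symmetry we may assume that $a>0$ and that $+1$ is uphill at $m$. Then $L_+>0$ and $m\ge\mu$, where $\mu$ is the largest minimizer of $\psi$. Let $g$ be the right derivative of $\psi$.

- If $g(m)\ge L_+/(1+\nu)$, then $U\le(L_+-g(m))a\le\nu g(m)a\le\nu\psi(m+a)$.
- If $a\le\nu$, then $U\le\nu$.
- Otherwise $a>\nu$, and $m$ lies in the bounded set $\mathcal A=\{m\ge\mu:g(m)<L_+/(1+\nu)\}$. By convexity, $D(m,a)\ge(a/\nu)D(m,\nu)$. Since $U\le a$, it suffices to show that $\inf_{m\in\mathcal A}D(m,\nu)>0$.

Suppose that this infimum is zero. Take points of $\mathcal A$ along which $D(\cdot,\nu)\to0$. Pass to a subsequence that converges to some $\bar m\ge\mu$ and along which $g$ converges to some $\sigma<L_+$. Then $\sigma\in\partial\psi(\bar m)$ and $\psi(\bar m+\nu)-\psi(\bar m)=\sigma\nu$. So $\psi$ is affine on $[\bar m,\bar m+\nu]$ with slope $\sigma$, and $\sigma>0$ because $\bar m\ge\mu$. This is an intermediate piece, a contradiction. Hence (11) holds.

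If $\rho(f)\le\rho$, then $R_S(f)\le M+\rho$. By (7), (8) and (11), the training average of $\bar\Delta$ is at most
$$\omega(\rho)=\rho+2\sqrt{M\rho}+\inf_\nu\big\{\nu(1+M+\rho)+C_\nu\rho\big\},$$
and $\omega(\rho)\to0$ as $\rho\to0$.

*Step 2: chaining without logarithms.* Let $\eta=(\rho/c)^{1/4}$, and take $\rho$ small enough that $\eta\le1/6$. Then $r=\sqrt{\rho/\lambda}=\eta^2\sqrt n$. For large $n$, use (5) with
$$V=1,\qquad K=\lceil\log_2(r/\eta)\rceil,\qquad\theta_i=\eta/s_i,\qquad\delta'=n^{-5/2}.$$
Then $s_K\le\eta$ and $2^K\le2\eta\sqrt n$.

We have $\theta_iv_{ij}^2/2\le3\eta|v_{ij}|$. By (4), $\sum_i|v_{ij}|$ is at most the total variation of $\bar\Delta(m_j,\cdot)$ between $0$ and $h_j$. For an uphill shift this variation equals $\bar\Delta(m_j,h_j)$. Otherwise it is at most $\psi(m_j)+\psi(m_j+h_j)$, since $\psi$ is convex and nonnegative. In both cases it is at most $\bar\Delta(m_j,h_j)+2\psi(m_j)$.

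Next, $\ln N_i\le4^i\big(1+\ln(1+4n/4^i)\big)\le4^i\big(1+3(4n/4^i)^{1/3}\big)$. Hence
$$\sum_i\frac{X_i}{\theta_i}\le\frac{Cr}\eta\Big(2^K+n^{1/3}2^{K/3}+\ln n\Big)\le C\eta n.$$
So (5) becomes
$$\sum_{j\notin I}\big[(1-3\eta)\bar\Delta(m_j,h_j)-6\eta\psi(m_j)\big]\le\sum_{j\in I}\big[(1+3\eta)\bar\Delta(m_j,h_j)+6\eta\psi(m_j)\big]+C\eta n.$$

*Step 3: the expected risk.* Apply Lemma 3.4 with $\xi$ equal to the summand on the left. We may take $B=r+6\eta(M+\sqrt{Mn/c})$, so $B/\sqrt n\le C'\eta$ for a constant $C'$ that depends only on $c$ and $M$. With probability at least $1-4n^{-2}$, every $f$ with $\rho(f)\le\rho$ satisfies
$$\mathcal E_{opt}(f)\le3\omega(\rho)+12\eta\big(M+R(f_S)\big)+2(C+C')\eta.$$
On the remaining event, $\mathcal E_{opt}(f)\le r\le\sqrt n$. Taking expectations and using (1) gives
$$\limsup_{n\to\infty}W_n(\rho)\le3\omega(\rho)+C''(\rho/c)^{1/4},$$
where $C''$ depends only on $c$ and $M$. This tends to zero with $\rho$.

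**Part (ii).** By reflection, assume that the piece has slope $\sigma\in(0,L_+)$. Choose $m_0$ and $w>0$ such that $\psi$ has slope $\sigma$ on $[m_0-w,m_0+w]$ and larger slope to the right of $m_0+w$. Let $\sigma+\gamma_0$, with $\gamma_0>0$, be the right derivative at $m_0+w+1$. Put $\Lambda=2w+1$ and $c=\sigma/(4\Lambda)$.

Take orthonormal vectors $e_*$ and $(e_u)_{u\in[0,1]}$. An instance is of one of two types, with equal probability:

- type A has feature $(e_*+e_u)/\sqrt2$ with $u$ uniform on $[0,1]$, and label $-m_0-\Lambda$;
- type B has feature $-e_*/\sqrt2$ and label $-m_0$.

Let $M$ be the larger of the two values of $\psi(-y)$. Write a model as $\sqrt2(be_*+\sum_uv_ue_u)$. Almost surely all sampled values of $u$ are distinct. After minimizing over the $v_u$, the objective multiplied by $n$ is
$$F(b)=n_AG(b)+n_B\psi(m_0-b)+2cb^2,\qquad G(b)=\min_v\big\{\psi(m_0+\Lambda+b+v)+2cv^2\big\},$$
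where $n_A$ and $n_B$ count the two types. The function $G$ is convex. For $|b|\le w$ its inner minimum is attained at $v=-\Lambda$, and $G'(b)=\sigma$.

By the central limit theorem, the event $\sqrt n\le n_A-n_B\le2\sqrt n$ has probability at least $1/8$ for large $n$. Assume that it holds, and let $b^*$ minimize $F$.

On $(-w,w)$ we have $F'(b)=\sigma(n_A-n_B)+4cb$, which is positive for large $n$. So $b^*\le-w$. Let $t=\gamma_0w/4$. For $b\le-w-t$, the slopes of $G$ are at most $\sigma$, while the slopes of $\psi$ at $m_0-b$ exceed $\sigma$ by a fixed positive amount. So $F$ is strictly decreasing there for large $n$, and $b^*\ge-w-t$.

Let $f$ be the model with $b=0$ and optimal $v_u$. By convexity,
$$\rho(f)\le F'(0)|b^*|/n\le2(w+t)/\sqrt n.$$
A test instance of type A almost surely has $v_u=0$, so the test risk is
$$\tfrac12\psi(m_0+\Lambda+b)+\tfrac12\psi(m_0-b).$$
This is 1-Lipschitz in $b$ and has slope at least $\gamma_0/2$ on $[-w,w]$. Hence $\mathcal E_{opt}(f)\ge\gamma_0w/2-t=\gamma_0w/4$.

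The inner supremum in the definition of $W_n$ is always nonnegative. Therefore $W_n\big(2(w+t)/\sqrt n\big)\ge\gamma_0w/32$ for large $n$. $\square$

### A.6 Proof of Corollary 4.1

By (2) and Markov's inequality, $\rho(f_T)\le80/(\lambda T)$ with probability at least $0.95$. Part (i) follows from Theorem 3.6 with $\delta=0.05$.

For part (ii), use Theorem 3.10(i) to choose $\rho$ with $\limsup_nW_n(\rho)<\epsilon/20$. Take $p\ge80/(c\rho)$ and apply Markov's inequality once more.

For part (iii), let the input be uniform on $n$ points with orthonormal features, and give each point a class label chosen at random in advance. With $\lambda=1/(2n)$, the exact solution has margin $1$ on every sampled point and $0$ elsewhere. Its expected risk is $(1-1/n)^n\le1/e$. An algorithm that inspects $T$ instances has no information about the labels of at least $n-T$ points, and its expected hinge loss on each of these is at least $1$. So $\mathbb E\mathcal E_{opt}\ge1-T/n-1/e$ on average over the labelings, and hence for one of them. $\square$
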